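# DISCOUNTED SEARCH WHEN THE DISTRIBUTION OF THE OVERLOOK PROBABILITIES IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes with known probabilities. Each search reveals its own random overlook probability and, if unsuccessful, may terminate the process. Let $I$ be the greatest probability of finding the object when the distribution of the overlook probabilities is known. We ask what can be achieved when it is not. Suppose the overlook sequences of different boxes are independent and satisfy Hall's strong monotonicity condition, as i.i.d. sequences do. Then choosing each box with probability proportional to its posterior probability divided by its risk of termination finds the object with probability at least $I^2$. No guarantee valid for all discount factors is everywhere as large as this one and somewhere larger. For a common discount factor $\beta$, the best nondecreasing guarantee is asymptotic to $(1+\beta)I^2$ as $I\to0$. For arbitrary distributions, another rule achieves a constant multiple of $I^2/\log(e/I)$, and no nondecreasing guarantee valid for all discount factors is of larger order.

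*Key words and phrases.* Sequential search, random overlook probability, distribution-free rule, probability matching, discounting.

**1. Introduction and summary.** A stationary object is in box $i$ with known probability $p_i>0$, $1\le i\le N$, and one box is searched each day. If the object is in box $i$, the $j$th search of that box misses it with probability $\alpha_{ij}$. The $\alpha_{ij}$ are random and independent of the object's location, and $\alpha_{ij}$ is observed when the search is made. After an unsuccessful search of box $i$ the process continues with known probability $\beta_i\in(0,1)$, and otherwise terminates. The aim is to find the object before termination. This is Hall's extension [4] of a problem of Sweat [11].

Hall's searcher knows the joint distribution of the $\alpha_{ij}$, which we call the *law*. Call a law *monotone* if the $N$ sequences $\{\alpha_{ij}\}_{j\ge1}$ are independent and each satisfies Hall's strong monotonicity condition: almost surely,

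$$\Big(\prod_{k<j}\alpha_{ik}\Big)\big[1-E(\alpha_{ij}\mid\alpha_{i1},\dots,\alpha_{i,j-1})\big]\quad\text{is nonincreasing in } j .$$

For monotone laws Hall showed that a one-step rule, the Sweat rule, is optimal. He treated a fixed horizon in [5]. For general independent sequences the problem is a multi-armed bandit and is solved by the index of Gittins [3]. All of these rules require the law.

Hall's model has a feature that the classical one lacks. Because the overlook probabilities are observed, the searcher can compute the posterior location of the object *without* knowing the law. It is therefore natural to ask how well he can do if he knows nothing about it.

Call a policy, possibly randomized, *distribution-free* if it uses only $N$, the $p_i$, the $\beta_i$ and the observations. Let $I_\sigma$ be the probability of success under $\sigma$, and let $I=\sup_\sigma I_\sigma$, both computed under the true law. No distribution-free rule secures a fixed fraction of $I$, so we look for nonlinear bounds. A function $\chi:[0,1]\to[0,\infty)$ is a *guarantee* for a class of laws if, for all $N$, $(p_i)$ and $(\beta_i)$, some distribution-free rule has $I_\sigma\ge\chi(I)$ for every law in the class.

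Our main result is that $x^2$ is a guarantee for monotone laws, and that no other guarantee dominates it (Section 3). It is attained by searching box $i$ with probability proportional to its posterior probability divided by $1-\beta_i$. In particular, ignorance of a monotone law at most doubles the probability of failure. If all the discount factors equal a fixed $\beta$, the same rule attains the best possible coefficient of $I^2$ as $I\to0$, namely $1+\beta$.

Without monotonicity no positive multiple of $x^2$ is a guarantee. A constant multiple of $x^2/\log(e/x)$ is one, even for dependent boxes, and this order cannot be improved (Section 4). Section 5 applies the results to Hall's adaptive and gold coin problems, and shows that observing the overlook probabilities is needed for both guarantees. We have not optimized the constants in Section 4, nor found the best guarantee for fixed $\beta$ when $I$ is not small.

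The rule of Section 3 is a form of probability matching (Thompson [12]). The closest results known to us concern undiscounted costs, where constant factors are possible. Chung, Hajela and Seymour [2] obtained the factor $\pi/2$ for random search orders with perfect detection. Jäger and Warode [6] obtained the factor 2 for scheduling jobs of unknown length at rates proportional to the weight waiting on them. Like them, we compare one step of a proportional rule with its effect on the optimum. Sellke and Valiant [10] bound by a factor 2 the mistakes of Thompson sampling under a known prior, and Merlis et al. [9] study the learning of exponential job types in scheduling. If only one search is allowed, our square law reduces to the elementary inequality $\sum p_i^2\ge\max p_i^2$, which has a quantum analog due to Barnum and Knill [1]. We know of no earlier guarantee for the discounted search problem with an unknown law.

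**2. The model and the informed searcher.** Put $b_i=1-\beta_i$. Denote the $j$th search of box $i$ by $(i,j)$, and let

$$M_{ij}=p_i\prod_{k<j}\alpha_{ik},\qquad w_{ij}=M_{ij}(1-\alpha_{ij}).$$

Given the $\alpha$'s, the *yield* $w_{ij}$ is the probability that the object is in box $i$ and would first be detected by search $(i,j)$. Note that $\sum_{l\ge j}w_{il}\le M_{ij}$.

We let every policy run forever, as though each search failed and the process never terminated. If it searches boxes $i_1,i_2,\dots$ with yields $w(1),w(2),\dots$, then

$$I_\sigma=E\sum_{n\ge1}B_nw(n),\qquad B_n=\prod_{\nu<n}\beta_{i_\nu}.\tag{1}$$

For the rest of this section and in Theorem 1 of Section 3, the law is monotone. The *index* of search $(i,j)$ is

$$r_{ij}=E(w_{ij}\mid\alpha_{i1},\dots,\alpha_{i,j-1})/b_i,$$

which is nonincreasing in $j$. A *state* $s$ lists the searches made and the values seen. We write $s_0$ for the initial state, $E_s$ for conditional expectation given $s$, and $s^i$ for the state after one more search of box $i$. If $(i,j)$ is the next search of box $i$ at $s$, we put $M_i=M_{ij}$ and $r_i=r_{ij}$. Let $W=\sum_iM_i$. The posterior probability of box $i$ is $M_i/W$. By independence,

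$$\text{a search of box } i \text{ at state } s \text{ has conditional expected yield } b_ir_i.\tag{2}$$

The Sweat rule always searches a box of largest current index; we break ties by box number. To express its value, mark each search $(i,j)$ not yet made at $s$ as *fatal* with probability $b_i$, independently of everything else. Let $R$ be the largest index of a fatal search. It exists because each box has a first fatal search and its indices are nonincreasing. Put $J(s)=E_sR$.

The next lemma is a special case of the classical representation of the value of a bandit by its indices (Whittle [14], Weber [13]). It contains Hall's optimality theorem. We include the short proof.

LEMMA 1. (i) *For every box $i$,*

$$J(s)=b_i\big[r_i+E_s(R-r_i)^+\big]+\beta_iE_sJ(s^i).$$

(ii) *If the Sweat rule is run from $s$, then $R$ is the index of the first fatal search it makes.*

(iii) $0\le J(s)\le W$, *and* $J(s_0)=I$.

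PROOF. Let $R'$ be defined like $R$, but omitting the next search of box $i$. Then $E_sR'=E_sJ(s^i)$. If that search is fatal, $R=r_i+(R'-r_i)^+$, and otherwise $R=R'$. In both cases $(R-r_i)^+=(R'-r_i)^+$. This gives (i).

Each search made by the Sweat rule has an index at least as large as that of every search not yet made. This gives (ii).

By (ii) and (2), $J(s)$ is the expected discounted yield of the Sweat rule run from $s$. Hence $J(s)\le W$ and $J(s_0)\le I$. By (i), $J(s)\ge b_ir_i+\beta_iE_sJ(s^i)$ for every $i$. Iterating this along any policy $\sigma$ gives $J(s_0)\ge I_\sigma$. □

**3. The solution for monotone laws.** We study the following rule, which is distribution-free because $M_i$ is determined by the observations.

DEFINITION 1. The *proportional rule* $\rho$ searches box $i$ with probability

$$\frac{M_i/b_i}{\sum_kM_k/b_k}.$$

If $W=0$, its choice is immaterial.

THEOREM 1. *Suppose that the law is monotone.*

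(i) $I_\rho\ge I^2$.

(ii) *If $c=1+\min_i\beta_i$, then $I_\rho\ge cI^2/(1+2cI)$.*

PROOF. For constants $a,\lambda\ge0$ put $V=2aJ-\lambda W$. A search of box $i$ lowers $W$ by its yield. Hence Lemma 1(i) and (2) of Section 2 give

$$b_ir_i+\beta_iE_sV(s^i)-V(s)=b_i\big\{(1-2a+\lambda\beta_i)r_i+\lambda W-2aE_s(R-r_i)^+\big\}.\tag{1}$$

Put $X=\sum_iM_iE_s(R-r_i)^+$. Since $\rho$ chooses $i$ with probability proportional to $M_i/b_i$, the average of (1) under $\rho$ is nonnegative provided that

$$2aX\le\sum_i(1-2a+\lambda\beta_i)M_ir_i+\lambda W^2.\tag{2}$$

Suppose (2) holds at every state. Since $V$ is bounded and $B_n\to0$ uniformly, iteration along $\rho$ gives

$$I_\rho\ge V(s_0)=2aI-\lambda.\tag{3}$$

It remains to verify (2) for suitable $a$ and $\lambda$.

Fix $s$ and run the Sweat rule from $s$. Let $b(t)$, $r(t)$ and $w(t)$ be the risk, index and yield of its $t$th search. Put $C_t=\prod_{u<t}(1-b(u))$, $C_\infty=0$ and $h_t=C_tb(t)$. Given the $\alpha$'s, the first fatal search occurs on day $t$ with probability $h_t$.

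The searches of box $i$ have indices at most $r_i$. Over those searches, the expected sum of $b(t)r(t)$ equals their expected total yield, which is at most $M_i$. Therefore

$$E_s\sum_tb(t)r(t)^2\le\sum_iM_ir_i.\tag{4}$$

*Part* (i). Let $0\le a\le1$ and $\lambda=a^2$. Let $t_i\le\infty$ be the first day on which box $i$ is searched in this run, and put $U_t=\sum_{i:\,t_i>t}M_i$. By Lemma 1(ii) of Section 2, $R\ge r_i$ if the first fatal search comes before day $t_i$, and $R\le r_i$ otherwise. Given the $\alpha$'s, the former event has probability $1-C_{t_i}$. Thus

$$X=E_s\sum_th_tr(t)U_t-\sum_iM_ir_iE_s(1-C_{t_i}).\tag{5}$$

Let $W_t$ be the value of $W$ just before day $t$, so that $W_1=W$ and $W_{t+1}=W_t-w(t)$. Then

$$C_tW_t^2-C_{t+1}W_{t+1}^2=C_tw(t)(W_t+W_{t+1})+h_tW_{t+1}^2.$$

We have $W_t\ge W_{t+1}\ge U_t$, and also $W_t\ge U_t+M_i$ when $t=t_i$. The quantities $C_t$ and $U_t$ and the event $\{t_i=t\}$ are determined before the $t$th observation. So we may replace $w(t)$ by $b(t)r(t)$ under the expectation. Summing over $t$ gives

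$$W^2\ge E_s\sum_th_t\big[2r(t)U_t+U_t^2\big]+\sum_iM_ib_ir_iE_sC_{t_i}.\tag{6}$$

Now apply the inequality

$$2arU=2a^2rU+2(1-a)r\cdot aU\le a^2(2rU+U^2)+(1-a)^2r^2$$

to each term of the first sum in (5). By (6), (4) and $h_t\le b(t)$,

$$2aX\le a^2W^2+(1-a)^2\sum_iM_ir_i-\sum_iM_ir_i\,E_s\big[a^2b_iC_{t_i}+2a(1-C_{t_i})\big].$$

Since $2a\ge a^2b_i$, the last bracket is at least $a^2b_i$. Also $(1-a)^2-a^2b_i=1-2a+a^2\beta_i$, so (2) holds. Taking $a=I$ in (3) gives $I_\rho\ge I^2$.

*Part* (ii). Let $0\le a<\tfrac12$ and $\lambda=a^2/[c(1-2a)]$. We have $X\le WE_sR=WE_s\sum_tC_tb(t)r(t)$, and

$$2aWC_tr(t)\le(1-2a)r(t)^2+\frac{a^2W^2C_t^2}{1-2a}.$$

Moreover $C_t^2-C_{t+1}^2\ge c\,C_t^2b(t)$, so $\sum_tC_t^2b(t)\le1/c$. Together with (4), this gives

$$2aX\le(1-2a)\sum_iM_ir_i+\lambda W^2,$$

which implies (2). Take $a=cI/(1+2cI)$ in (3). □

Both parts are best possible, already for very simple laws. Call a law *elementary* if each box is either *perfect* ($\alpha_{ij}=0$ for all $j$) or *opaque* ($\alpha_{ij}=1$ for all $j$). Elementary laws are monotone.

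THEOREM 2. *If $\chi$ is a guarantee for elementary laws, then*

$$\sum_i\chi(p_i)/p_i\le1$$

*for every probability vector with positive entries. In particular $\chi(1/N)\le1/N^2$ for all $N$. If $\chi(x)\ge x^2$ for all $x$, then $\chi(x)=x^2$ for all $x$.*

PROOF. Let all the discount factors equal $\beta$, and let $\sigma$ attain the guarantee. Run $\sigma$ with all boxes opaque. Let $y_i$ be the expected discount $B_n$ at its first search of box $i$, counted as zero if there is no such search. Then $\sum_iy_i\le1/(1-\beta)$.

Now make box $i$ alone perfect. The run is unchanged up to the first search of that box, so $I_\sigma=p_iy_i$, whereas $I=p_i$. Hence $\sum_i\chi(p_i)/p_i\le1/(1-\beta)$. Let $\beta\to0$.

For the last assertion, apply the inequality to the vectors $(x,1-x)$ and $(1)$. The law with all boxes opaque gives $\chi(0)=0$. □

THEOREM 3. *Fix $\beta\in(0,1)$, and consider only problems in which every $\beta_i=\beta$. If $\chi$ is a nondecreasing guarantee for elementary laws in these problems, then*

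$$\limsup_{x\to0}\chi(x)/x^2\le1+\beta.$$

PROOF. Fix $m$ and put $v=\sum_{t=1}^m\beta^{2(t-1)}$. For small $x$, form $m$ classes of boxes. Class $t$ has $n_t=\lfloor\beta^{t-1}/x\rfloor$ boxes, each of prior probability $x\beta^{t-1}/v$. These probabilities total at most 1, and any remainder is given to one further box.

Independently in each class, choose one box uniformly at random to be perfect. Make all the other boxes opaque. Searching the perfect boxes in the order $t=1,\dots,m$ shows that $I\ge x$.

Consider a distribution-free rule on a day $n\le x^{-1/2}$. A box already searched yields nothing. An unsearched box of class $t$ is perfect with conditional probability at most

$$\frac1{n_t-n+1}\le\frac{x}{\beta^{t-1}-\sqrt x}.$$

The expected yield on that day is thus at most $(1+o(1))x^2/v$, uniformly in $n$. All later days together contribute at most $\beta^{x^{-1/2}-1}=o(x^2)$. Averaging over the choice of perfect boxes gives

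$$\chi(x)\le(1+o(1))\frac{x^2}{v(1-\beta)}=(1+o(1))\frac{1+\beta}{1-\beta^{2m}}\,x^2 .$$

Let $x\to0$ and then $m\to\infty$. □

**4. The search problem without monotonicity.** In this section the $\alpha_{ij}$ may have any joint distribution. Put

$$\psi(x)=x^2/\log(e/x),\qquad\psi(0)=0.$$

This function is increasing and convex on $[0,1]$, since $\psi'(x)=2x/\log(e/x)+x/\log^2(e/x)$ is positive and increasing.

A box may now yield nothing until it has been searched to some unknown depth. Sharing effort among depths on a logarithmic scale is a familiar remedy, as in the restart strategies of Luby, Sinclair and Zuckerman [8]. By itself it does not attain the order $\psi$; see Example (d) below. We combine it with a test that learns the right depth from boxes of small prior probability.

In the two lemmas the array $\{\alpha_{ij}\}$ is nonrandom. For $0<q\le1$ put

$$d_i(q)=\Big\lfloor\frac{p_i}{qb_i}\Big\rfloor,\qquad g_i(q)=\sum_{j\le d_i(q)}\beta_i^{\,j-1}w_{ij}.$$

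Then $g_i(q)\le p_i$ and

$$1-\beta_i^{d_i(q)}\le\min(1,p_i/q).\tag{1}$$

LEMMA 1. $I\le q+\sum_ig_i(q)$.

PROOF. For any policy, let $y_{ij}$ be the expected discount at search $(i,j)$, counted as zero if the search is never made. Put $Y_i=\sum_jy_{ij}$. Then $y_{ij}\le\beta_i^{\,j-1}$, and $\sum_ib_iY_i=E\sum_nB_nb_{i_n}=1$. Since $y_{ij}$ is nonincreasing in $j$, for $j>d_i(q)$ we have

$$y_{ij}\le \frac{Y_i}{d_i(q)+1}\le \frac{qb_iY_i}{p_i}.$$

These deeper searches therefore contribute at most $q\sum_ib_iY_i=q$ to $I_\sigma=\sum_{i,j}y_{ij}w_{ij}$. The others contribute at most $\sum_ig_i(q)$. □

To *bring a box to depth* $d$ is to search it until it has been searched at least $d$ times in all. A *sweep* with depths $D_1,\dots,D_N$ takes the boxes in an independent, uniformly random order and brings box $i$ to depth $D_i$.

LEMMA 2. *Suppose that a sweep begins when the accumulated discount is $B$. Suppose that its depths are independent, with $\sum_iE(1-\beta_i^{D_i})\le\Delta$. Then the conditional expected discounted yield of all searches up to the end of the sweep is at least*

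$$\frac{B}{1+\Delta}\sum_{i,j}\beta_i^{\,j-1}w_{ij}P(D_i\ge j).$$

PROOF. If $j\le D_i$, then search $(i,j)$ is made, before or during the sweep, at a discount of at least $B\beta_i^{\,j-1}\prod\beta_k^{D_k}$. The product is over the boxes preceding $i$ in the sweep. It is independent of $D_i$.

Generate the order by independent uniform labels, and put $\delta_k=E(1-\beta_k^{D_k})\in[0,1]$. The product has expectation

$$\int_0^1\prod_{k\ne i}(1-u\delta_k)\,du\ge\int_0^1(1-u)^\Delta\,du=\frac1{1+\Delta},$$

because $1-u\delta\ge(1-u)^\delta$ for $0\le\delta\le1$. □

DEFINITION 1. The *two-part rule* $\tau$ tosses a fair coin and follows Plan A or Plan B accordingly. After the plan ends, it searches box 1 forever.

*Plan A.* Put $L_i=\log(e/p_i)$. Independently for each box, draw $Q_i$ uniformly from $(0,1)$. Let $D_i=d_i(Q_i)$ with probability $1/L_i$, and $D_i=0$ otherwise. Perform a sweep with these depths.

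*Plan B.* Call box $i$ *$q$-small* if $p_i\le q^4$. Perform the following test for $q=2^{-4},2^{-5},\dots$, as long as $q$-small boxes exist. Select each $q$-small box independently with probability $q^2$, and bring each selected box to depth $d_i(q)$. Let $T(q)$ be the sum of the observed values $g_i(q)$ over the selected boxes. The test *passes* if $T(q)\ge q^3$. At the first test that passes, stop testing and perform a sweep with depths $d_i(q)$.

THEOREM 1. *For every law, $I_\tau\ge2^{-13}\psi(I)$.*

PROOF. The optimum $I$ is at most the expected optimum of a searcher who is told the whole array in advance. Since $\psi$ is increasing and convex, it suffices to treat a nonrandom array with $I>0$.

Let $q_0$ be the power of 2 with $I/32<q_0\le I/16$. By Lemma 1, $\sum_ig_i(q_0)\ge15q_0$. Let $G(q)$ be the sum of $g_i(q)$ over the $q$-small boxes.

Suppose first that $G(q_0)<2q_0$. Then the boxes that are not $q_0$-small have $\sum g_i(q_0)\ge13q_0$, and each of them has

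$$L_i\le4\log(e/q_0)\le20\log(e/I).$$

In Plan A, (1) gives

$$E(1-\beta_i^{D_i})\le L_i^{-1}\int_0^1\min(1,p_i/u)\,du=p_i,$$

so Lemma 2 applies with $\Delta=1$. Also $P(D_i\ge j)\ge q_0/L_i$ for $j\le d_i(q_0)$. Plan A therefore earns at least $13q_0^2/[40\log(e/I)]$.

Suppose next that $G(q_0)\ge2q_0$. Imagine that the selections for all tests with $q\ge q_0$ are drawn in advance. We have

$$ET(q)=q^2G(q),\qquad\operatorname{Var}T(q)\le q^2\cdot q^4G(q).$$

By Chebyshev's inequality, a test with $G(q)<q/2$ passes with probability at most $4G(q)<2q$. Likewise, the test at $q_0$ fails with probability at most $4q_0^2/G(q_0)\le2q_0$. The values of $q$ sum to at most $1/8$. Hence, on an event $F$ of probability at least $3/4$, Plan B begins its sweep at some $q\ge q_0$ with $G(q)\ge q/2$.

Let $B^*$ be the product of $\beta_i^{d_i(q)}$ over all $q\ge q_0$ and all boxes selected at $q$. On $F$, the discount at the start of the sweep is at least $B^*$. By (1),

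$$E(1-B^*)\le\sum_qq^2\sum_ip_i/q\le1/8,$$

so $E(B^*;F)\ge5/8$. On $F$, Lemma 2 with $\Delta=1/q$ bounds the conditional reward below by

$$B^*\frac q{1+q}\cdot\frac q2\ge\frac8{17}B^*q_0^2.$$

Plan B therefore earns at least $5q_0^2/17$.

In either case one of the plans earns at least $q_0^2/[4\log(e/I)]$. Each is used with probability $1/2$, and $q_0>I/32$. The theorem follows. □

THEOREM 2. *Let $m\ge1$, $N=8^m$, $p_i=1/N$ and $b_i=b=2^{-m-1}$. For every distribution-free rule $\sigma$ there are a number $0<x\le4^{-m}$ and a nonrandom array of zeros and ones such that*

$$I\ge x\qquad\text{and}\qquad I_\sigma\le200\,\psi(x).$$

*Consequently, every nondecreasing guarantee $\chi$ for the class of all laws satisfies $\liminf_{x\to0}\chi(x)/\psi(x)\le200$.*

PROOF. Let $d\in\{1,2,4,\dots,2^m\}$ and $k=2^m/d$, so that $kdb=\tfrac12$. Declare each box *good* with probability $\gamma=k/N$, independently. Put $\alpha_{id}=0$ in each good box, and let every other overlook probability be 1.

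The number of good boxes is binomial with integer mean $k$, so it is at least $k$ with probability at least $\tfrac12$ (Kaas and Buhrman [7]). In that case, searching $k$ good boxes $d$ times each shows that

$$I\ge\frac kN(1-kdb)=\frac k{2N}=:x.\tag{2}$$

Since the discount factors are equal, we may take the number $H$ of searches allowed before termination to be geometric and independent of everything else. It has $EH=1/b$ and $EH^2\le2/b^2$. Let $Z_d$ be the number of boxes that reach depth $d$ within $H$ days. Whether a box is good is independent of everything observed before its $d$th search. Averaged over the array, the reward of $\sigma$ is therefore

$$EI_\sigma=\frac\gamma NEZ_d.\tag{3}$$

Let $Z_d^0$ be the corresponding count when all overlook probabilities are 1, with the same $H$ and the same randomization. Both counts are at most $H/d$. They agree unless one of the $Z_d^0$ boxes is good, which has conditional probability at most $\gamma H/d$. Thus

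$$EZ_d\le EZ_d^0+\gamma EH^2/d^2\le EZ_d^0+8\gamma k^2\le EZ_d^0+\frac{8k}{m+1}.$$

The last step uses $k^2/N\le2^{-m}\le1/(m+1)$.

The run with all overlook probabilities equal to 1 does not depend on $d$. The powers of 2 not exceeding a positive integer sum to less than twice that integer. Hence

$$\sum_dd\,EZ_d^0\le2EH=2/b.\tag{4}$$

There are $m+1$ values of $d$, so one of them has $EZ_d^0\le4k/(m+1)$. For this $d$, (3) gives

$$EI_\sigma\le\frac{12k^2}{(m+1)N^2}=\frac{48x^2}{m+1}.$$

Since (2) holds with probability at least $\tfrac12$, some array has $I\ge x$ and $I_\sigma\le96x^2/(m+1)$. Finally, $8^{-m}/2\le x\le4^{-m}/2$, so $\log(e/x)\le2.08(m+1)$. □

**5. Applications and examples.** The first two examples come from [4], here in their discounted form. The last two show the roles of our hypotheses.

(a) *Adaptive search with an arbitrary prior.* Suppose that the law is monotone conditionally on a parameter $\theta$. This is so if, given $\theta$, the boxes are independent and each has i.i.d. overlook probabilities. Let $I(\theta)$ be the optimum for a searcher who is told $\theta$, and let $I$ be the Bayes optimum. Theorem 1 of Section 3 and Jensen's inequality give

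$$I_\rho\ge E[I(\theta)^2]\ge[EI(\theta)]^2\ge I^2 .$$

This holds for every prior, and $\rho$ does not use the prior. It covers Hall's gamma and Dirichlet process priors without the parameter restrictions that he needs for monotonicity. It also covers priors under which the boxes are dependent, as when visibility in all of them depends on the same unknown conditions. The Gittins index theorem does not apply to such priors in general.

(b) *The gold coin.* Box $i$ starts with $n_i$ coins, and one coin among all the boxes is gold. A search removes a random number of coins, chosen uniformly from those in the box. Suppose, as in [4], that the boxes behave independently and that the expected number removed does not increase as a box empties. Then the law is monotone.

If $m_i$ coins remain in box $i$, then $M_i=p_im_i/n_i$. The proportional rule thus chooses box $i$ with probability proportional to $p_im_i/(n_ib_i)$. It succeeds with probability at least $I^2$, although the searcher only counts coins and knows nothing more about the batch sizes.

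(c) *The proportional rule without monotonicity.* Let $N=2$, $\beta_1=\beta_2=\tfrac12$ and $p_1=q$. Let box 2 be opaque, and let $\alpha_{1j}=1$ except that $\alpha_{1,n+1}=0$. Then $I=q2^{-n}$. The rule $\rho$ chooses box 1 with probability $q$ each day until it has searched that box $n+1$ times. Hence

$$I_\rho=I\Big(\frac{2q}{1+q}\Big)^{n+1}.$$

Taking $q$ small and then $n$ large shows that $\rho$ guarantees no fixed power of $I$ over all laws. A different rule is therefore needed in Section 4.

(d) *Searchers who do not observe the overlook probabilities.* Call a distribution-free rule *blind* if its choices do not depend on the observed values. Neither of our guarantees can be attained by blind rules.

For the square law, take equal priors and a common discount factor $\beta$. Let one box, chosen uniformly at random, have constant overlook probability $\alpha<1$, and let the others be perfect. Put $\eta=\alpha^{1/N}$. By convexity, the expected value of $W$ after $n$ days of a blind rule is at least $\eta^n/N$. The informed searcher can inspect each perfect box once and then stay with the remaining box. Thus

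$$E(1-I_\sigma)\ge\frac{(1-\beta)\eta}{N(1-\beta\eta)},\qquad1-I\le(1-\beta)\Big[N+\frac1{N(1-\alpha)}\Big].$$

The ratio of these bounds tends to $N$ as $\beta\to1$ and then $\alpha\to1$. For $N\ge3$ and suitable $\alpha$ and $\beta$, every blind rule therefore has $1-I_\sigma>2(1-I)\ge1-I^2$ under some monotone law.

For arbitrary laws, repeat the construction in Theorem 2 of Section 4 with $N=2^m$. A blind rule has $Z_d=Z_d^0$. If blind rules attain a nondecreasing guarantee $\chi$, then (2) and (3) of that section give $\chi(x)/x^2\le16\,bd\,EZ_d^0$ for $x=k/(2N)$. Summing by (4) of that section and letting $m\to\infty$, we obtain

$$\sum_{j\ge1}4^j\chi(2^{-j})\le32.$$

This series diverges when $\chi$ is any positive multiple of $\psi$.
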